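\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Transductive Active Learning with Arbitrary Targets:\\ Hidden Concavity and Near-Optimal Designs}
\author{Claude}
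\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select observations that reduce uncertainty about an arbitrary, possibly discontinuous, target. Outside linear Gaussian models, observations can be useless one at a time and valuable together, and the usual greedy rules need not converge. We show that under log-concavity this synergy costs only a constant factor: for every square-integrable target, the reciprocal of the reducible uncertainty is within a factor of two of a concave function of the design. We derive a greedy rule whose $n$ observations leave at most $(1+\sqrt{(1+s)m/n})^2$ times the reducible uncertainty of the best fixed design of size $m$, where $s$ is the signal-to-noise ratio of one observation. The guarantee covers Gaussian process regression and classification, with or without convex constraints, and has no other dependence on the kernel, the dimension or the target. For bounded targets, the rule can be implemented from polynomially many posterior samples. Linear dependence on $s$ is optimal unless $\mathrm{P}=\mathrm{NP}$, and no comparable guarantee is possible for general priors.
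\end{abstract}

\section{Introduction}

An experimenter rarely needs to know everything about an unknown function $f$. What matters is a prediction at some test points, the location of an optimum, or whether a constraint holds. Often $f$ cannot be measured at the places of interest.

\citet{hubotter2024} formalized this situation as \emph{transductive active learning} (TAL). Following \citet{mackay1992}, they choose each observation from a sample space $\cS$ so as to minimize the posterior variance (VTL) or entropy (ITL) of the values $f_{\cA}$ on a target space $\cA$. For a Gaussian process (GP) with Gaussian noise, they bound how fast the uncertainty approaches its irreducible part, assuming that the uncertainty reduction is submodular. They identify \emph{synergy} as the obstacle to a general theory: each input of an XOR says nothing about the output, so a greedy learner has no reason to observe it.

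For linear targets of Gaussian models, synergy is mild. \citet{mussmann2026} proved, without submodularity, that greedy variance minimization is within a factor $s+1.582$ of the best design, where $s$ is the signal-to-noise ratio. However, the two applications that motivate TAL reach this setting only by approximation. Fine-tuning observes class labels, so the posterior is not Gaussian. Safe optimization asks for a maximizer and a safe set, which are discontinuous functions of $f$. This leaves the question:
\begin{center}
\emph{Can we efficiently select observations that are nearly as good as the best ones, whatever the target?}
\end{center}

\paragraph{From submodularity to concavity}
We answer this question for log-concave models, with the best fixed design as the benchmark. The Cram\'er--Rao inequality bounds the error of any estimator from below by a gradient energy. The Brascamp--Lieb inequality bounds the posterior variance from above by the \emph{same} energy. Together they determine the value of every design up to a factor of two, by a quantity whose reciprocal is concave in the design. Our contributions are:
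\begin{itemize}
\item \textbf{Theory (Section~\ref{sec:main}):} We prove this hidden concavity (Theorem~\ref{thm:concave}) and turn it into a greedy rule with approximation ratio $O(1+s)$ for every target (Theorem~\ref{thm:greedy}). This order is optimal even for one linear target of a Gaussian model (Theorem~\ref{thm:limits}). To our knowledge, no dimension-free approximation ratio was known for general nonlinear targets, even under a Gaussian prior.
\item \textbf{Applications:} We obtain near-optimal batches for \emph{active fine-tuning} under the exact softmax likelihood (Section~\ref{sec:finetune}), and for identifying the constrained maximizer in \emph{safe Bayesian optimization} (Section~\ref{sec:safe}).
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Let $\cS$ be a finite sample space and let $\theta\in\R^d$ be an unknown parameter with prior $\nu$. For a GP with kernel $k$, we write $f_x=\mu_x+\langle a_x,\theta\rangle$ for $x\in\cS$. Here $\theta$ is standard normal, $\langle a_x,a_{x'}\rangle=k(x,x')$, and the $a_x$ span $\R^d$.

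\begin{assumption}[Observations]\label{asm:obs}
Given $\theta$, observations are independent. An observation at $x$ has density $\exp(\langle\tau_x(y),\theta\rangle-b_x(\theta))$ with respect to a base measure, with $b_x$ finite on $\R^d$. Its Fisher matrix $J_x(\theta)=\nabla^2b_x(\theta)$ satisfies $J_x(\theta)\preceq sI$ for all $x$ and $\theta$.
\end{assumption}

We make this assumption throughout. Gaussian noise of variance $\rho^2$ gives $s=\max_xk(x,x)/\rho^2$. Logistic labels give $s=\max_xk(x,x)/4$, and softmax labels give $s=\max_xk(x,x)/2$. Some of our results use a second assumption.

\begin{assumption}[Log-concavity relative to a GP]\label{asm:prior}
The prior has density proportional to $\exp(-\|\theta\|^2/2-U(\theta))$ for a convex $U:\R^d\to\R\cup\{\infty\}$.
\end{assumption}

This includes GPs conditioned on convex constraints, such as monotonicity or positivity. It is preserved by conditioning on observations and, by Pr\'ekopa's theorem, by marginalizing from a larger domain to $\cS$.

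The \emph{target} is any random vector $Z\in\R^p$ with $\E\|Z\|^2<\infty$ that is independent of the observations given $\theta$. We write $F(\theta)=\E[Z\mid\theta]$ and exclude the trivial case of constant $F$. The original TAL problem is $Z=f_{\cA}$.

A \emph{design} $X$ is a multiset of points of $\cS$, which we identify with its vector of counts. It yields observations $y_X$ and has Fisher matrix $J_X=\sum_{x\in X}J_x$. The expected posterior uncertainty is
\[
\E\tr\Var(Z\mid y_X)=\underbrace{\E\tr\Var(Z\mid\theta)}_{\text{irreducible: }\eta^2}+\underbrace{\E\tr\Var(F\mid y_X)}_{\text{reducible: }R(X)} .
\]
Our benchmark is $\OPT_m=\min_{|X|\le m}R(X)$. An approximation ratio for $R$ implies the same ratio for $\eta^2+R$.

\subsection{A Smoothed Measure of Uncertainty}

For a positive definite matrix $H=H(\theta)$, define
\begin{equation}\label{eq:Q}
Q(H)=\min_g\ \E\|F(\theta)-g(\theta)\|^2+\cE_H(g),
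\qquad
\cE_H(g)=\sum_{i=1}^p\E\langle\nabla g_i,H^{-1}\nabla g_i\rangle .
\end{equation}
The minimum is over functions $g$ with $g$ and $\nabla g$ square-integrable (cf.\ Appendix~\ref{app:background}). If $g(\theta)$ is the mean of an estimator and $H$ is a Fisher matrix, the two terms are its squared bias and the Cram\'er--Rao bound on its variance. Thus $Q$ is the optimal-bias bound of \citet{young1971} and \citet{benhaim2009}, applied to the target $F$.

Fix $\lambda>0$. \emph{Smoothed transductive learning} (STL) starts from $X_0=\emptyset$ and sets $X_n=X_{n-1}\cup\{x_n\}$, where
\begin{equation}\tag{\textbf{STL}}
x_n\in\argmin_{x\in\cS}\ Q\!\left(\frac{I+J_{X_{n-1}}+J_x}{\lambda}\right).
\end{equation}

Two examples with a Gaussian prior and Gaussian noise show what the rule does.
\begin{itemize}
\item For $Z=\langle c,\theta\rangle$ we have $Q(H)=c^\top(I+H)^{-1}c$. Hence, on linear targets, STL is VTL with the noise variance multiplied by $1+\lambda$.
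\item Let $Z=\theta_1\theta_2$, and suppose $\theta_i$ is observed $w_i$ times with unit noise. No single observation reduces the expected variance of $Z$. For $\lambda=1$, however, $1/Q=1+(1+w_1)(1+w_2)/(2+w_1+w_2)$, and the first observation raises this from $3/2$ to $5/3$.
\end{itemize}

\section{Main Results}\label{sec:main}

A new rule is needed even for the original targets $f_{\cA}$ once the prior is not Gaussian. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:fail}
There is a prior on a four-point domain satisfying Assumption~\ref{asm:prior}, with Gaussian noise and $Z=f_{\cA}$, for which $\OPT_n\to0$ while the reducible uncertainty of VTL and ITL stays bounded away from zero.
\end{proposition}

In this example the best design combines observations that are worthless alone. Our first theorem shows that such behavior is compatible with concavity, up to a factor of two. For weights $w\in[0,\infty)^{\cS}$, let $J_w=\sum_xw_xJ_x$ and $\bar Q(w)=\lim_{\epsilon\downarrow0}Q(J_w+\epsilon I)$.

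\begin{theorem}[Hidden concavity]\label{thm:concave}
Let $\nu$ have any log-concave density. For every target, $1/\bar Q$ is concave on $[0,\infty)^{\cS}$, and every design $X$ satisfies
\[
\bar Q(X)\le R(X)\le2\,\bar Q(X).
\]
\end{theorem}

The theorem holds at every sample size and in every dimension. It requires no smoothness of the target.

\subsection{Approximation Guarantees}

We now state our main result.

\begin{theorem}[STL is near-optimal for every target]\label{thm:greedy}
Let Assumption~\ref{asm:prior} hold. For every target, every $\lambda>0$ and all $m,n\ge1$, the design selected by STL satisfies
\begin{equation}\label{eq:main}
R(X_n)\le\frac{1+1/\lambda}{1-\exp\!\big(-\frac{n}{\lambda(1+s)m}\big)}\,\OPT_m .
\end{equation}
In particular, for $\lambda=\sqrt{n/((1+s)m)}$,
\begin{equation}\label{eq:main2}
R(X_n)\le\Big(1+\sqrt{(1+s)m/n}\Big)^2\,\OPT_m .
\end{equation}
\end{theorem}

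With $\lambda=1$, a single run satisfies $R(X_n)\le(2s+4)\OPT_n$ for all $n$. So STL approaches the irreducible uncertainty at the best rate that any sequence of fixed designs attains on the given instance. With $\lambda=1/\epsilon$, the ratio falls to $(1+\epsilon)^2$ once $n\ge(1+s)\,m\,\epsilon^{-1}\log(1+1/\epsilon)$.

STL does not need to see any outcomes, so it can select a whole batch. It can also be run sequentially, by computing $Q$ under the posterior and minimizing its expected value after the next observation. The bound~\eqref{eq:main} then holds for the expected reducible uncertainty (cf.\ Appendix~\ref{app:greedy}).

For Gaussian noise, a short warm start removes the dependence on $s$. Let $\gamma_n=\max_{|X|\le n}\frac12\log\det(I+J_X)$ be the information capacity of the reference GP.

\begin{corollary}\label{cor:warm}
Let Assumption~\ref{asm:prior} hold, with Gaussian noise of variance $\rho^2$. Select $n_0\ge1$ points by uncertainty sampling for the reference GP, and continue with $n$ steps of STL, using $\lambda=e^{-\gamma_{n_0}/n_0}\sqrt{n/m}$. The resulting design satisfies
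\[
R(X)\le\Big(1+e^{\gamma_{n_0}/n_0}\sqrt{m/n}\Big)^2\,\OPT_m .
\]
\end{corollary}

Taking $n_0=\lceil\sqrt n\rceil$ and $m=n+n_0$, the ratio at equal budgets tends to $4$. The speed depends only on how fast $\gamma_n/n$ vanishes, and is uniform over targets.

\paragraph{Arbitrary log-concave priors}
Laplace priors and uniform priors on convex bodies do not satisfy Assumption~\ref{asm:prior}. For these, we run STL with small fractional steps and round the result at random. The cost is a logarithmic factor in the budget.

\begin{theorem}\label{thm:general}
Let $\nu$ have any log-concave density, let $\|Z\|\le1$, and let $f_x$ be observed with Gaussian noise of variance $\rho^2$. Put $s_0=\max_x\Var(f_x)/\rho^2$. For integers $m,T\ge1$ and any $\ell\ge1$, the procedure of Appendix~\ref{app:general} returns a random design $X$ with $\E|X|=(1+s_0\ell^2)(T+1)m$ and
\[
\E R(X)\le\big(1+\sqrt{2/T}\big)^2\,\OPT_m+2s_0(T+1)m\,(\ell+1)e^{1-\ell}.
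\]
\end{theorem}

The last term is at most $\varepsilon$ for some $\ell=O(\log(2+s_0Tm/\varepsilon))$.

\subsection{Computing the Decision Rule}

The variational problem~\eqref{eq:Q} never has to be solved. To evaluate $Q((I+J_X)/\lambda)$, pick an integer $r\ge1$, put $t=r\lambda$, and run the following simulation.
\begin{enumerate}
\item Draw $\theta_0\sim\nu$, and draw $N$ from the geometric law on $\{0,1,\dots\}$ with mean $t$.
\item For $j=1,\dots,N$: simulate from $\theta_{j-1}$ the outcomes of $r$ copies of $X$ and one observation with law $\mathcal N(\theta_{j-1},I/r)$. Draw $\theta_j$ from the posterior given these simulated data alone.
\item Independently draw targets $Z$ given $\theta_0$ and $Z'$ given $\theta_N$. Return $\frac12\|Z-Z'\|^2$.
\end{enumerate}

\begin{theorem}[Implementation by posterior sampling]\label{thm:compute}
Let $\nu$ have a log-concave density and write $Q=Q((I+J_X)/\lambda)$. The mean of the returned value lies between $\eta^2+\frac{t}{1+t}Q$ and $\eta^2+Q$.

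Consequently, under Assumption~\ref{asm:prior} and for $\|Z\|\le1$, the bound~\eqref{eq:main} can be attained up to an additive $\varepsilon$ with probability $1-\delta$. The expected number of prior, likelihood, posterior and target samples is polynomial in $|\cS|$, $n$, $\lambda$, $1/\lambda$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

For GP regression, each posterior is an explicit Gaussian. In general it is log-concave, and can be sampled to any total variation accuracy in polynomial time under the usual oracle and rounding conditions \citep{lovasz2007}. These errors add to $\delta$. The target enters only as a black box.

\subsection{Limits of Efficient Selection}

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(i)] Fix a rational $s>0$ and $C<(1+s)/e$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a design of size $m$ with $R(X)\le C\,\OPT_m$. This holds even for a Gaussian prior, Gaussian noise and one linear target.
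\item[(ii)] For every large $d$ there is a prior for $f$ on $\{\pm1\}^d$, with $\cS=\{1,\dots,d\}$ and unit Gaussian noise, with the following property. Consider any randomized algorithm that knows the prior, evaluates the target at no more than $d^{(\log d)/10}$ points, and returns a design $X$ of size at most $d/20$. Then some target $Z=F(f)$ with $|F|\le1$ has $\OPT_m\le1/d$ for an $m=O(\log^3d)$, while $\E R(X)\ge1/2$.
\end{enumerate}
\end{theorem}

At $n=m$, the ratio in~\eqref{eq:main2} is at most $4(1+s)$ and is asymptotic to $s$. By (i), the best efficient ratio is therefore of order $1+s$ both for linear Gaussian problems and for the whole class of Theorem~\ref{thm:greedy}. By (ii), an assumption on the prior is necessary, even when computation and posterior sampling are free.

\section{Active Fine-Tuning with Class Labels}\label{sec:finetune}

Consider a softmax layer with $L$ classes on top of fixed embeddings $\phi(x)$ of norm at most one, with standard normal weights $\theta$. \citet{hubotter2024} select data using a Gaussian regression surrogate. Our results apply to the classification model itself.

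Let $\pi_x(\theta)$ be the vector of class probabilities at $x$. The Fisher matrix is
\[
J_x=(\operatorname{diag}\pi_x-\pi_x\pi_x^\top)\otimes\phi(x)\phi(x)^\top\preceq\tfrac12I,
\]
and the posterior after any number of batches satisfies Assumption~\ref{asm:prior}. Take as target the class probabilities at the test points $\cA$. By~\eqref{eq:main2}, each STL batch leaves an expected squared error within a factor $(1+\sqrt{3/2})^2<5$ of the best batch of the same size. The factor does not depend on the number of classes or on how confident the model is.

\paragraph{Entropy as the measure of uncertainty}
The prediction-oriented criterion of \citet{smith2023} amounts to minimizing the excess log loss
\[
\mathcal L(X)=\frac1{|\cA|}\sum_{a\in\cA}\E\,\mathrm{KL}\big(\pi_a(\theta)\,\big\|\,\E[\pi_a(\theta)\mid y_X]\big).
\]

\begin{proposition}\label{prop:entropy}
For the target $Z=|\cA|^{-1/2}\big(\sqrt{\pi_a(\theta)}\big)_{a\in\cA}$, with square roots taken entrywise, every design satisfies
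\[
R(X)\le\mathcal L(X)\le4R(X)\big(2+\log(L/R(X))\big).
\]
\end{proposition}

With this target, STL is also optimal for $\mathcal L$ up to a logarithmic factor.

\section{Safe Bayesian Optimization}\label{sec:safe}

Let an objective and a constraint be independent GPs on a finite domain, and let $\cS$ be the set of points currently certified as safe. One query returns noisy values of both functions. \citet{hubotter2024} reduce uncertainty about the function values at all potential maximizers. We can instead target the answer directly.

Let $x^\star$ be the constrained maximizer, which may lie outside $\cS$, with a fixed tie-breaking rule and an extra symbol for infeasibility. Let $Z$ be its one-hot encoding, and let $\mathrm{err}(X)$ be the smallest probability of misidentifying $x^\star$ from $y_X$.

\begin{corollary}\label{cor:safe}
With $\lambda$ as in~\eqref{eq:main2}, STL satisfies
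\[
\mathrm{err}(X_n)\le2\Big(1+\sqrt{(1+s)m/n}\Big)^2\min_{|X|\le m}\mathrm{err}(X).
\]
\end{corollary}

The factor does not depend on the number of candidates or on the gaps between their values. The same bound holds for any target with finitely many values, such as whether two given points are joined by a safe path. The result concerns one batch within a given safe sample space. It does not compare strategies for expanding that space over time.

\section{Related Work}\label{sec:related}

\paragraph{Linear Gaussian design}
Greedy selection is classically analyzed through submodularity \citep{nemhauser1978} or its approximate versions \citep{bian2017,chamon2017,das2018}, which bound the uncertainty removed. \citet{hubotter2024} bound the uncertainty remaining at each target point. The closest result to Theorem~\ref{thm:greedy} is that of \citet{mussmann2026}, who treats Bayesian linear regression with selection without repetition, and shows that linear dependence on $s$ is necessary for the greedy rule. His constant is better than ours in that setting. Our recursion follows his idea of tracking the reciprocal of the risk.

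\paragraph{Nonlinear targets and likelihoods}
Myopic rules are widely used for such problems \citep{neiswanger2021,smith2023}, and \citet{bect2019} prove consistency for several GP targets. Averaging an inverse Fisher matrix over the prior is a standard asymptotic design criterion \citep{chaloner1995}. \citet{zahm2020} and \citet{chen2024} use Poincar\'e-type inequalities to obtain gradient-based bounds for dimension reduction and goal-oriented design. These correspond to the choice $g=F$ in~\eqref{eq:Q}, which requires a differentiable target and can overestimate the uncertainty by an arbitrary factor.

\paragraph{Greedy selection with a surrogate}
Surrogate objectives have been used against synergy before. \citet{golovin2010} and \citet{chen2017} compete with adaptive policies on finite hypothesis spaces, with factors that grow with the number of hypotheses or with the inverse of the smallest prior probability. \citet{blanc2022} greedily reduce the noise sensitivity of a Boolean function under the uniform distribution, and compete with the best decision tree with polynomial overhead in depth. Their potential inspired ours: by Theorem~\ref{thm:compute}, $Q$ is a noise sensitivity for a random walk whose steps are shaped by the design.

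\paragraph{Bayesian Cram\'er--Rao bounds}
The lower bound in Theorem~\ref{thm:concave} is the argument of \citet{young1971} and \citet{benhaim2009}, and the latter prove asymptotic tightness. Its dual form is a van Trees inequality in the style of \citet{gill1995}. For the isotropic Gaussian channel, related comparisons with the Dirichlet form of a log-concave measure are due to \citet{klartag2023} and \citet{klartag2025}. The walk in Theorem~\ref{thm:compute} is a data-augmentation chain, which for Gaussian observations is the proximal sampler of \citet{lee2021}. Our rounding step is in the spirit of comparisons with erasure channels \citep{polyanskiy2017}. We combine these tools into a two-sided bound for every design and target, and derive approximation algorithms from it.

\section{Conclusion}

We showed that in log-concave models, selecting observations for an arbitrary target is about as easy as selecting them for a linear one. Greedy minimization of posterior variance can fail in these models, whereas greedy minimization of a smoothed uncertainty attains the best possible order of approximation.

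Our benchmark is the best fixed design, with repeated observations allowed. Adaptive policies can do better, and we do not show that STL competes with them. We have not evaluated the rule empirically, and the polynomial in Theorem~\ref{thm:compute} is not optimized. It remains open whether the factor of two in Theorem~\ref{thm:concave} is sharp, and whether entropy admits a guarantee without the logarithmic loss.

\begin{thebibliography}{99}\small
\bibitem[Bect et~al.(2019)]{bect2019} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
\bibitem[Ben-Haim and Eldar(2009)]{benhaim2009} Z.~Ben-Haim and Y.~C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. \emph{IEEE Trans.\ Inf.\ Theory}, 55, 2009.
\bibitem[Bian et~al.(2017)]{bian2017} A.~A. Bian, J.~M. Buhmann, A.~Krause, and S.~Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. \emph{ICML}, 2017.
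\bibitem[Bickford~Smith et~al.(2023)]{smith2023} F.~Bickford Smith, A.~Kirsch, S.~Farquhar, Y.~Gal, A.~Foster, and T.~Rainforth. Prediction-oriented Bayesian active learning. \emph{AISTATS}, 2023.
\bibitem[Birg\'e and Massart(1998)]{birge1998} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem[Blanc et~al.(2022)]{blanc2022} G.~Blanc, J.~Lange, and L.-Y. Tan. Reconstructing decision trees. \emph{ICALP}, 2022. arXiv:2012.08735.
\bibitem[Brascamp and Lieb(1976)]{brascamp1976} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J.\ Funct.\ Anal.}, 22, 1976.
\bibitem[Chaloner and Verdinelli(1995)]{chaloner1995} K.~Chaloner and I.~Verdinelli. Bayesian experimental design: a review. \emph{Statistical Science}, 10, 1995.
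\bibitem[Chamon and Ribeiro(2017)]{chamon2017} L.~Chamon and A.~Ribeiro. Approximate supermodularity bounds for experimental design. \emph{NeurIPS}, 2017.
\bibitem[Chen et~al.(2024)]{chen2024} Q.~Chen, E.~Arnaud, R.~Baptista, and O.~Zahm. Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis. Preprint, 2024.
\bibitem[Chen et~al.(2017)]{chen2017} Y.~Chen, S.~H. Hassani, and A.~Krause. Near-optimal Bayesian active learning with correlated and noisy tests. \emph{AISTATS}, 2017. arXiv:1605.07334.
\bibitem[Feige(1998)]{feige1998} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.\ ACM}, 45, 1998.
\bibitem[Fujisaki et~al.(1972)]{fujisaki1972} M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J.\ Math.}, 9, 1972.
\bibitem[Gill and Levit(1995)]{gill1995} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
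\bibitem[Golovin et~al.(2010)]{golovin2010} D.~Golovin, A.~Krause, and D.~Ray. Near-optimal Bayesian active learning with noisy observations. \emph{NeurIPS}, 2010.
\bibitem[H\"ubotter et~al.(2024)]{hubotter2024} J.~H\"ubotter, B.~Sukhija, L.~Treven, Y.~As, and A.~Krause. Transductive active learning: theory and applications. \emph{NeurIPS}, 2024. arXiv:2402.15898.
\bibitem[Klartag and Ordentlich(2025)]{klartag2025} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. \emph{IEEE Trans.\ Inf.\ Theory}, 2025.
\bibitem[Klartag and Putterman(2023)]{klartag2023} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann.\ Fac.\ Sci.\ Toulouse Math.}, 32, 2023.
\bibitem[Lee et~al.(2021)]{lee2021} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
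\bibitem[MacKay(1992)]{mackay1992} D.~J.~C. MacKay. Information-based objective functions for active data selection. \emph{Neural Computation}, 4, 1992.
\bibitem[Mussmann(2026)]{mussmann2026} S.~Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
\bibitem[Neiswanger et~al.(2021)]{neiswanger2021} W.~Neiswanger, K.~A. Wang, and S.~Ermon. Bayesian algorithm execution: estimating computable properties of black-box functions using mutual information. \emph{ICML}, 2021.
\bibitem[Nemhauser et~al.(1978)]{nemhauser1978} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Math.\ Programming}, 14, 1978.
\bibitem[Das and Kempe(2018)]{das2018} A.~Das and D.~Kempe. Approximate submodularity and its applications: subset selection, sparse approximation and dictionary selection. \emph{JMLR}, 19, 2018.
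\bibitem[Polyanskiy and Wu(2017)]{polyanskiy2017} Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.
\bibitem[Young and Westerberg(1971)]{young1971} T.~Y. Young and R.~A. Westerberg. Error bounds for stochastic estimation of signal parameters. \emph{IEEE Trans.\ Inf.\ Theory}, 17, 1971.
\bibitem[Zahm et~al.(2020)]{zahm2020} O.~Zahm, P.~G. Constantine, C.~Prieur, and Y.~M. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. \emph{SIAM J.\ Sci.\ Comput.}, 42, 2020.
\end{thebibliography}

\appendix
\section*{\LARGE Appendices}

\section{Background}\label{app:background}

\subsection{Notation}

Let $\nu$ have a log-concave density, and let $\Omega$ be the interior of its support. The density is positive and continuous on the open convex set $\Omega$. For $\R^p$-valued functions, $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ denote the norm and inner product of $L^2(\nu)$. Let $W$ be the Hilbert space of $g\in H^1_{\mathrm{loc}}(\Omega;\R^p)$ with $g$ and $\nabla g$ in $L^2(\nu)$. No boundary condition is imposed.

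A \emph{field} is a tuple $v=(v_1,\dots,v_p)$ of functions in $L^2(\nu;\R^d)$. We write
\[
\langle v,\nabla g\rangle_\nu=\sum_i\E\langle v_i,\nabla g_i\rangle,
\qquad
[v]_H=\sum_i\E\langle v_i,Hv_i\rangle .
\]
Note that $[v]_H$ is linear in $H$. A measurable symmetric matrix function $H$ is \emph{admissible} if $cI\preceq H\preceq CI$ for constants $0<c\le C$. For admissible $H$, the objective in~\eqref{eq:Q} is a continuous, coercive quadratic on $W$, so it has a unique minimizer. The value $Q(H)$ is nonincreasing in $H$, and $0<Q(H)\le\tr\Var F$ because $F$ is not constant.

An \emph{experiment} is an observation $y$ from a family as in Assumption~\ref{asm:obs}, with any bounded Fisher matrix $J$. Combining conditionally independent experiments adds their Fisher matrices. Observing $\sqrt\epsilon\,\theta+\xi$ with $\xi\sim\mathcal N(0,I)$ is an experiment with $J=\epsilon I$. For $g\in L^2(\nu)$ we write
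\[
R_y(g)=\E\tr\Var(g\mid y),
\qquad
Pg=\E\big[\E[g\mid y]\,\big|\,\theta\big].
\]
The functional $\sqrt{R_y}$ is a seminorm bounded by $\|\cdot\|_\nu$. The operator $P$ is a self-adjoint Markov operator, and $R_y(g)=\langle g,(I-P)g\rangle_\nu$.

\subsection{Results Used from the Literature}

\begin{fact}[\citealp{brascamp1976}, Theorem 4.1]\label{fact:bl}
Let a probability measure on an open convex set $\Omega$ have density proportional to $e^{-U_1-U_2}$. Assume that $U_1\in C^2(\R^d)$ has an admissible Hessian and that $U_2$ is convex. Then every square-integrable $g\in H^1_{\mathrm{loc}}(\Omega)$ satisfies $\Var g\le\E\langle\nabla g,(\nabla^2U_1)^{-1}\nabla g\rangle$.
\end{fact}

This standard form follows from the smooth one by exhausting $\Omega$ with compact convex sets, mollifying $g$, and approximating $U_2$ and the constraint by smooth convex functions.

\begin{fact}[\citealp{lovasz2007}]\label{fact:tail}
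If $\xi$ is a real log-concave random variable with $\E\xi^2\le1$, then $\Pr(|\xi|>u)\le e^{1-u}$ for $u\ge1$.
\end{fact}

\begin{fact}[\citealp{fujisaki1972}]\label{fact:filter}
Let $F$ be bounded and $\xi$ square-integrable. Suppose that, in addition to some initial data, we observe $dY_u=\xi\,du+dB_u$ for an independent Brownian motion $B$. Then the posterior mean of $F$ satisfies $d\,\E_uF=\Cov_u(F,\xi)\,d\tilde B_u$, where $\tilde B$ is the innovation Brownian motion.
\end{fact}

\begin{fact}[\citealp{feige1998}, proof of Theorem 5.3]\label{fact:feige}
For every $\epsilon>0$, given a set system and an integer $m$, it is NP-hard to distinguish the case where $m$ of the sets partition the ground set from the case where any $m$ sets cover at most a fraction $1-1/e+\epsilon$ of it.
\end{fact}

\begin{fact}[\citealp{birge1998}]\label{fact:kl}
Probability vectors $\pi$ and $\pi'$ satisfy
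\[
\|\sqrt\pi-\sqrt{\pi'}\|^2\le\mathrm{KL}(\pi\|\pi')\le\Big(2+\log\max_j\frac{\pi_j}{\pi'_j}\Big)\|\sqrt\pi-\sqrt{\pi'}\|^2 .
\]
\end{fact}

\section{Proofs}\label{app:proofs}

The proofs are arranged as follows.
\begin{enumerate}
\item Appendix~\ref{app:lemmas} proves upper and lower bounds on the uncertainty and the dual form of $Q$.
\item Appendices~\ref{app:concave} and~\ref{app:greedy} deduce hidden concavity and the guarantee for STL.
\item Appendices~\ref{app:general} and~\ref{app:compute} treat arbitrary log-concave priors and the implementation.
\item Appendices~\ref{app:limits} and~\ref{app:apps} contain the negative results and the applications.
\end{enumerate}

\subsection{Uncertainty and Gradient Energy}\label{app:lemmas}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\nu$ have density proportional to $e^{-\alpha\|\theta\|^2/2-U}$ with $\alpha\ge0$ and $U$ convex. Let $y$ be an experiment for which $K=\alpha I+J$ is admissible. Then $R_y(g)\le\cE_K(g)$ for all $g\in W$. Moreover, for all $\lambda>0$,
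\[
R_y(F)\le(1+1/\lambda)\,Q(K/\lambda).
\]
\end{lemma}
\begin{proof}
The negative log density of the posterior is the sum of $\alpha\|\theta\|^2/2+b(\theta)$, whose Hessian is $K$, and a convex function. The matrix $K$ does not depend on $y$. Applying Fact~\ref{fact:bl} to each component of $g$ and averaging over $y$ gives the first claim.

Now let $g$ attain $Q(K/\lambda)$. Since $\cE_{K/\lambda}=\lambda\cE_K$, the triangle and Cauchy--Schwarz inequalities give
\[
\sqrt{R_y(F)}\le\|F-g\|_\nu+\sqrt{\cE_{K/\lambda}(g)/\lambda}\le\sqrt{(1+1/\lambda)\,Q(K/\lambda)}.\qedhere
\]
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $y$ be an experiment with Fisher matrix $J$, and let $g\in L^2(\nu)$. Then $Pg\in W$ and $R_y(g)=\|g-Pg\|_\nu^2+\Delta$ for a number $\Delta\ge0$ such that
\begin{equation}\label{eq:cr}
\langle v,\nabla Pg\rangle_\nu^2\le\Delta\,[v]_J\qquad\text{for every field }v.
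\end{equation}
If $H\succeq J$ is admissible, then $\cE_H(Pg)\le\Delta$.
\end{lemma}
\begin{proof}
Let $\hat g=\E[g\mid y]$ and $\Delta=\E\tr\Var(\hat g\mid\theta)$. The formula for $R_y(g)$ is the bias--variance decomposition of $\hat g$ given $\theta$.

The set of $\theta$ with $\E[\|\hat g\|^2\mid\theta]<\infty$ is the domain of a Laplace transform, hence convex. It has full $\nu$-measure, so it contains $\Omega$. We may therefore differentiate under the integral on $\Omega$. For $z\in\R^d$,
\[
\langle z,\nabla(Pg)_i(\theta)\rangle^2=\Cov\big(\hat g_i,\langle z,\tau(y)\rangle\mid\theta\big)^2\le\Var(\hat g_i\mid\theta)\,\langle z,J(\theta)z\rangle,
\]
because $J(\theta)=\Var(\tau(y)\mid\theta)$. As $J$ is bounded, this shows $Pg\in W$. Taking $z=v_i(\theta)$ and applying Cauchy--Schwarz over $i$ and $\theta$ gives~\eqref{eq:cr}.

For the last claim, take $v=H^{-1}\nabla Pg$. Then $\langle v,\nabla Pg\rangle_\nu=\cE_H(Pg)$ and $[v]_J\le[v]_H=\cE_H(Pg)$.
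\end{proof}

Call a pair $(u,v)$, consisting of $u\in L^2(\nu)$ and a field $v$, a \emph{flow} if
\begin{equation}\label{eq:flow}
\langle u,\varphi\rangle_\nu=\langle v,\nabla\varphi\rangle_\nu\qquad\text{for all }\varphi\in W.
\end{equation}
This condition does not involve the design.

\begin{lemma}[Duality]\label{lem:dual}
Let $H$ be admissible.
\begin{enumerate}
\item[(i)] If $g$ attains $Q(H)$, then $(u,v)=(F-g,H^{-1}\nabla g)$ is a flow, and $Q(H)=\langle u,F\rangle_\nu=\|u\|_\nu^2+[v]_H$.
\item[(ii)] Every flow satisfies $\langle u,F\rangle_\nu^2\le(\|u\|_\nu^2+[v]_H)\,Q(H)$.
\item[(iii)] Every flow and every experiment $y$ with Fisher matrix $J$ satisfy $\langle u,F\rangle_\nu^2\le(\|u\|_\nu^2+[v]_J)\,R_y(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first-order condition for $g$ is~\eqref{eq:flow}. Taking $\varphi=g$ in it gives $\langle u,g\rangle_\nu=\cE_H(g)=[v]_H$, which proves (i).

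For any flow and any $\varphi\in W$,
\[
\langle u,F\rangle_\nu=\langle u,F-\varphi\rangle_\nu+\langle v,\nabla\varphi\rangle_\nu .
\]
For (ii), take $\varphi=g$. The right side is then bounded in absolute value by $\|u\|_\nu\|F-g\|_\nu+\sqrt{[v]_H\,\cE_H(g)}$. For (iii), take $\varphi=PF$. By Lemma~\ref{lem:lower}, the bound becomes $\|u\|_\nu\|F-PF\|_\nu+\sqrt{[v]_J\,\Delta}$. In both cases, Cauchy--Schwarz in $\R^2$ finishes the proof.
\end{proof}

Parts (i) and (iii) imply in particular that $R_y(F)>0$ for every experiment.

\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

By parts (i) and (ii) of Lemma~\ref{lem:dual},
\[
\frac1{Q(H)}=\min\big\{\|u\|_\nu^2+[v]_H:\ (u,v)\text{ is a flow and }\langle u,F\rangle_\nu=1\big\}.
\]
This is a minimum of affine functions of $H$, so $w\mapsto1/Q(J_w+\epsilon I)$ is concave. The limit $\bar Q(w)$ exists by monotonicity, and is positive and finite. Hence $1/\bar Q$ is concave.

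Lemma~\ref{lem:lower} with $H=J_X+\epsilon I$ gives
\[
R(X)\ge\|F-PF\|_\nu^2+\cE_H(PF)\ge Q(H).
\]
Letting $\epsilon\downarrow0$ proves the lower bound.

For the upper bound, let $y_\epsilon$ consist of $y_X$ and $\sqrt\epsilon\,\theta+\xi$. Lemma~\ref{lem:upper} with $\alpha=0$ and $\lambda=1$ gives $R_{y_\epsilon}(F)\le2\bar Q(X)$. As $\epsilon\downarrow0$, the law of $(\theta,y_\epsilon)$ converges in total variation to that of $(\theta,y_0)$. If $F$ takes values in a ball, estimators can be restricted to that ball, so $R_{y_\epsilon}(F)\to R_{y_0}(F)=R(X)$. This convergence extends to all $F\in L^2(\nu)$ because $\sqrt{R_{y_\epsilon}}$ is $1$-Lipschitz on $L^2(\nu)$ for every $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

We allow a general starting matrix and general increments, so that the argument also covers Corollary~\ref{cor:warm} and Theorem~\ref{thm:general}. Let $K_0$ be admissible, and let $B_x$, $x\in\cS$, be matrix functions with $0\preceq B_x\preceq hK_0$. Fix a benchmark experiment with Fisher matrix $\sum_xw^\star_xB_x$, where $w^\star\ge0$ and $\sum_xw^\star_x\le M$. Let $R^\star$ be its reducible uncertainty, and put
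\[
c=\frac1{\lambda(1+h)M}.
\]

\begin{lemma}[Progress in one step]\label{lem:step}
Let $K\succeq K_0$ be admissible and let $q=Q(K/\lambda)$. Then
\[
\min_{x\in\cS}Q\big((K+B_x)/\lambda\big)\le q-c\,\big(q^2/R^\star-q\big).
\]
\end{lemma}
\begin{proof}
Put $H=K/\lambda$, and let $g$, $u$ and $v$ be as in Lemma~\ref{lem:dual}(i). Then $\langle u,F\rangle_\nu=q$ and $\|u\|_\nu^2\le q$. Applying Lemma~\ref{lem:dual}(iii) to the benchmark,
\begin{equation}\label{eq:bench}
q^2/R^\star\le q+\sum_xw^\star_x[v]_{B_x}\le q+M\max_x\,[v]_{B_x}.
\end{equation}

The matrix $D=H^{-1/2}(B_x/\lambda)H^{-1/2}$ satisfies $0\preceq D\preceq hI$, so $I-(I+D)^{-1}\succeq D/(1+h)$. Conjugating by $H^{-1/2}$ gives, for every $\theta$,
\[
H^{-1}-(H+B_x/\lambda)^{-1}\succeq\frac{H^{-1}B_xH^{-1}}{\lambda(1+h)} .
\]
Using $g$ as a competitor in the definition of $Q(H+B_x/\lambda)$, we obtain
\[
Q(H+B_x/\lambda)\le q-\frac{[v]_{B_x}}{\lambda(1+h)} .
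\]
Choose $x$ to maximize $[v]_{B_x}$ and apply~\eqref{eq:bench}.
\end{proof}

\begin{lemma}[Progress in $n$ steps]\label{lem:steps}
Let $K_{j+1}=K_j+B_{x_{j+1}}$, where $x_{j+1}$ minimizes $Q((K_j+B_x)/\lambda)$ up to an additive error $\zeta\ge0$. Then
\[
Q(K_n/\lambda)\le\frac{R^\star}{1-e^{-cn}}+n\zeta .
\]
\end{lemma}
\begin{proof}
The sequence $q_j=Q(K_j/\lambda)-j\zeta$ is nonincreasing. If $q_n\le R^\star$ we are done, so assume $q_j>R^\star$ for all $j\le n$. The function $q\mapsto q^2/R^\star-q$ is increasing on $[R^\star,\infty)$. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:rec}
q_{j+1}\le q_j(1-\beta_j),\qquad\beta_j=c\,(q_j/R^\star-1).
\end{equation}
Since $q_{j+1}>0$, we have $\beta_j<1$. For $z_j=R^\star/q_j\in(0,1)$, it follows that
\[
z_{j+1}\ge z_j(1+\beta_j)=z_j+c(1-z_j).
\]
Hence $1-z_{j+1}\le e^{-c}(1-z_j)$, and $z_n\ge1-e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
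Take $K_0=I$, $B_x=J_x$, $h=s$ and $M=m$, with an optimal design as the benchmark. Lemma~\ref{lem:upper} with $\alpha=1$ gives $R(X_n)\le(1+1/\lambda)Q(K_n/\lambda)$. Lemma~\ref{lem:steps} with $\zeta=0$ now proves~\eqref{eq:main}.

Since $1/(1-e^{-z})\le1+1/z$, the ratio is at most
\begin{equation}\label{eq:ratio}
(1+1/\lambda)\big(1+\lambda(1+h)M/n\big).
\end{equation}
For $\lambda=\sqrt{n/((1+h)M)}$, this equals $(1+\sqrt{(1+h)M/n})^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Let $\sigma_j^2$ be the largest posterior variance on $\cS$ of the reference GP after $j$ steps of uncertainty sampling. This sequence is nonincreasing, and the matrix determinant lemma gives
\[
\sum_{j<n_0}\tfrac12\log(1+\sigma_j^2/\rho^2)\le\gamma_{n_0}.
\]
Thus $\sigma_{n_0}^2/\rho^2\le h$ for $h=e^{2\gamma_{n_0}/n_0}-1$.

Let $K_0$ be $I$ plus the Fisher matrix of the first $n_0$ points. Then $a_x^\top K_0^{-1}a_x\le\sigma_{n_0}^2$, so $J_x=a_xa_x^\top/\rho^2\preceq hK_0$. The proof of Theorem~\ref{thm:greedy} applies with this $K_0$ and $h$.
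\end{proof}

\paragraph{The sequential rule}
Let $\cD_j$ be the data after $j$ rounds, and let $Q_j$ be $Q((I+J_{X_j})/\lambda)$ computed under the posterior given $\cD_j$. The sequential rule chooses $x_{j+1}$ to minimize $\E[Q_{j+1}\mid\cD_j]$.

For each $x$, this expectation is at most $Q((I+J_{X_j}+J_x)/\lambda)$ computed under the current posterior. Indeed, $J_x$ does not depend on the outcome, and the same $g$ can be used for all outcomes. Let $R^\star_j$ be the reducible uncertainty of the fixed optimal design under the current posterior. Lemma~\ref{lem:step} gives
\[
\E[Q_{j+1}\mid\cD_j]\le Q_j-c\,(Q_j^2/R_j^\star-Q_j).
\]
Additional data cannot increase the expected variance, so $\E R_j^\star\le\OPT_m$. By Cauchy--Schwarz, $\E[Q_j^2/R_j^\star]\ge(\E Q_j)^2/\OPT_m$. Hence the nonincreasing sequence $q_j=\E Q_j$ satisfies~\eqref{eq:rec} with $R^\star=\OPT_m$. Finally, the proof of Lemma~\ref{lem:upper}, applied to the last posterior without averaging, gives $\tr\Var(F\mid\cD_n)\le(1+1/\lambda)Q_n$. This proves~\eqref{eq:main} for the sequential rule.

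\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Rescale so that $\rho=1$. For $w\in[0,\infty)^{\cS}$, let $R(w)$ be the reducible uncertainty after observing $\sqrt{w_x}f_x+\xi_x$ for all $x$, with independent standard normal $\xi_x$. This experiment has Fisher matrix $J_w$. For integer $w$, it is equivalent to the design with counts $w$.

\paragraph{The procedure}
Put $\omega=m/|\cS|$ and $\lambda=\sqrt{T/2}$, and start with $w_x=\omega$ for every $x$. Then, $T|\cS|$ times, add $\omega$ to the coordinate that minimizes the resulting value of $Q(J_w/\lambda)$. The final weights sum to $(T+1)m$. Return the design whose counts are independent Poisson variables with means $\kappa w_x$, where $\kappa=1+s_0\ell^2$.

\paragraph{The fractional design}
Take $B_x=\omega J_x$ and $K_0=\sum_xB_x$. The matrix $K_0$ is admissible because the $a_x$ span $\R^d$. We may take $h=1$, and an optimal design of size $m$ is a benchmark with $M=m/\omega=|\cS|$. Lemma~\ref{lem:steps}, Lemma~\ref{lem:upper} with $\alpha=0$, and~\eqref{eq:ratio} give
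\begin{equation}\label{eq:frac}
R(w)\le\big(1+\sqrt{2/T}\big)^2\,\OPT_m .
\end{equation}

\paragraph{Rounding}
For the experiment with weights $w'$, let $c_x$ be the posterior covariance of $F$ with $f_x$, and let $\sigma_x^2$ be the posterior variance of $f_x$. Since $\|F\|\le1$, we have $\|c_x\|^2\le\sigma_x^2$. Fact~\ref{fact:filter} and the It\^o isometry give
\[
\partial_xR(w')=-\E\|c_x\|^2 .
\]
This derivative is bounded and continuous in $w'$, since the joint law of $\theta$ and the data is continuous in total variation, $F$ is bounded, and $f_x$ has moments of all orders. Using the best affine estimator based on one further observation at $x$, we also have
\[
R(w')-R(w'+e_x)\ge\E\,\frac{\|c_x\|^2}{1+\sigma_x^2}.
\]

Let $N(u)$ be a vector of independent Poisson processes with rates $\kappa w_x$, and put
\[
\psi(u)=\E\,R\big((1-u)w+N(u)\big).
\]
Then $\psi(0)=R(w)$ and $\psi(1)=\E R(X)$. Write $\bar f_x=f_x-\E f_x$. We have
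\begin{align*}
\psi'(u)
&\overset{(i)}{\le}\sum_xw_x\,\E\Big[\|c_x\|^2\,\frac{1+\sigma_x^2-\kappa}{1+\sigma_x^2}\Big]
\overset{(ii)}{\le}\sum_xw_x\,\E\big(\sigma_x^2-s_0\ell^2\big)_+\\
&\overset{(iii)}{\le}\sum_xw_x\,\E\big(\bar f_x^2-s_0\ell^2\big)_+
\overset{(iv)}{\le}\sum_xw_x\,s_0\int_\ell^\infty2z\,e^{1-z}\,dz\\
&=2s_0(T+1)m\,(\ell+1)e^{1-\ell}.
\end{align*}
Here $(i)$ is Dynkin's formula together with the two bounds above, and $(ii)$ uses $\|c_x\|^2\le1+\sigma_x^2$. Step $(iii)$ uses Jensen's inequality and the fact that $\sigma_x^2$ is at most the posterior mean of $\bar f_x^2$. Step $(iv)$ is Fact~\ref{fact:tail}. Integrating over $u\in[0,1]$ and using~\eqref{eq:frac} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:compute}}\label{app:compute}

Let $H=(I+J_X)/\lambda$. The data simulated in one step form an experiment $y$ with Fisher matrix $tH$, and the walk is stationary with transition operator $P$. Define
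\[
\tilde Q=\min_{g\in L^2(\nu)}\ \|F-g\|_\nu^2+tR_y(g)
=\|F\|_\nu^2-\big\langle F,(I+t(I-P))^{-1}F\big\rangle_\nu .
\]
The Neumann series gives
\[
(I+t(I-P))^{-1}=\sum_{j\ge0}\frac1{1+t}\Big(\frac t{1+t}\Big)^jP^j=\E\,P^N .
\]
Hence $\tilde Q=\frac12\E\|F(\theta_0)-F(\theta_N)\|^2$, and the mean of the returned value is $\eta^2+\tilde Q$.

By Lemma~\ref{lem:upper} with $\alpha=0$, we have $tR_y(g)\le\cE_H(g)$ on $W$. Thus $\tilde Q\le Q(H)$. Conversely, Lemma~\ref{lem:lower} shows that every $g\in L^2(\nu)$ satisfies
\begin{align*}
\|F-g\|_\nu^2+tR_y(g)
&\ge\|F-g\|_\nu^2+t\|g-Pg\|_\nu^2+\cE_H(Pg)\\
&\ge\tfrac t{1+t}\|F-Pg\|_\nu^2+\cE_H(Pg)\ \ge\ \tfrac t{1+t}\,Q(H).
\end{align*}
This proves the first claim.

Now let $\|Z\|\le1$, and put $\zeta=\varepsilon/((1+1/\lambda)n)$ and $r=\lceil4/(\lambda\zeta)\rceil$. The returned value lies in $[0,2]$, and its mean is within $\zeta/4$ of $\eta^2+Q$. By Hoeffding's inequality, averaging $O(\zeta^{-2}\log(2n|\cS|/\delta))$ fresh runs per candidate estimates all $n|\cS|$ values to within $\zeta/2$, with probability $1-\delta$.

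The constant $\eta^2$ does not affect the choice of $x$. So Lemma~\ref{lem:steps} applies with error $\zeta$, which adds $(1+1/\lambda)n\zeta=\varepsilon$ to~\eqref{eq:main}. Each run has expected length $t\le\lambda+4/\zeta$. \qed

The proof uses only that $tH$ is the Fisher matrix of an experiment that can be simulated. It therefore also implements the procedure of Appendix~\ref{app:general}, by simulating the fractional design $rw$.

\subsection{Negative Results}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\chi(f)=\sin f_1\sin f_2\sin f_3$, and give $f=(f_0,f_1,f_2,f_3)$ a density proportional to $e^{-\|f\|^2}(1+\chi(f)/10)$. Since $|\chi|\le1$ and $\nabla^2\chi\preceq3I$, we have $\nabla^2\log(1+\chi/10)\preceq I/3$. So Assumption~\ref{asm:prior} holds.

Take $\cS=\{0,1,2\}$, $\cA=\{0,3\}$ and unit noise. The variable $f_0$ is Gaussian and independent of the others, while $f_1,f_2,f_3$ are pairwise independent. Given any observations at $0$, an observation at $1$ or $2$ is therefore independent of $f_{\cA}$. A further observation at $0$ strictly reduces both the variance and the entropy of $f_{\cA}$. Hence VTL and ITL sample only the point $0$.

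Their reducible uncertainty is at least the variance of
\[
\E[f_3\mid f_{\cS}]=\tfrac1{20}e^{-1/4}\sin f_1\sin f_2,
\]
which is positive. Sampling all three points in turn determines $f_{\cS}$ in the limit, so $\OPT_n\to0$ by martingale convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(i)]
Choose $\epsilon>0$ with $C<(1/e-\epsilon)(1+s)$, and take an instance of Fact~\ref{fact:feige} with sets $E_x\subseteq\{1,\dots,d\}$. Let $\theta\sim\mathcal N(0,I_d)$ and $Z=\sum_j\theta_j$. Observe $f_x=\sum_{j\in E_x}\theta_j$ with noise variance $|E_x|/s$, so that $J_x\preceq sI$.

If $m$ sets partition the ground set, then $Z$ is a function of $f_{\cS}$, and observing each of these sets once leaves variance $d/(1+s)$. An algorithm with ratio $C$ then finds a design leaving variance less than $(1/e-\epsilon)d$.

In the other case, every design of size $m$ leaves at least $(1/e-\epsilon)d$ coordinates uncovered. Each contributes $1$ to the posterior variance of $Z$. This variance is computable in polynomial time, so the algorithm distinguishes the two cases.
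\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(ii)]
By the Gilbert--Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^d$ with $|\mathcal C|\ge e^{d/18}$ and minimum distance at least $d/3$. Let $f$ be uniform on $\mathcal C$.

Put $k=\lceil\log^2d\rceil$. Draw a tuple $\mathcal I$ of $k$ independent uniform indices and a uniformly random function $\chi:\{\pm1\}^k\to\{\pm1\}$. Let $F(f)=\chi(f_{\mathcal I})$ on $\mathcal C$, and $F=0$ elsewhere. Observing each index of $\mathcal I$ exactly $r=\lceil2\log(4kd)\rceil$ times recovers $f_{\mathcal I}$ except with probability $ke^{-r/2}$. Thus $\OPT_{kr}\le4ke^{-r/2}\le1/d$ for every $\mathcal I$ and $\chi$.

Suppose the algorithm makes $q$ evaluations and returns a design of size at most $n$. Draw $f$ from the prior, draw $y_X$ given $f$, and draw $f'$ from the posterior given $y_X$. Then
\[
1-\E R(X)=\E[F(f)F(f')].
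\]
These draws do not use $F$, so we may regard $f$ and $f'$ as two further queries.

Compare this run with an ideal run that answers each new codeword with a fresh uniform sign. The ideal run is independent of $\mathcal I$. The two runs can be coupled to agree unless two distinct codewords queried in the ideal run coincide on $\mathcal I$. That event has probability at most $\binom{q+2}2(2/3)^k$.

In the ideal run, $F(f)F(f')$ has conditional mean zero unless the algorithm queried $f$, or $f'=f$. The first event has probability at most $qe^{-d/18}$. Each observation carries at most $\frac12\log2$ nats about $f$, so Fano's inequality bounds the probability of the second by
\[
\frac{(n/2+1)\log2}{d/18}\le\frac{7(n+2)}d .
\]
Altogether,
\[
\E R(X)\ge1-(q+2)^2(2/3)^k-qe^{-d/18}-7(n+2)/d .
\]
For $q\le d^{(\log d)/10}$ and $n\le d/20$, the right side is at least $13/20-o(1)$. So for large $d$, some choice of $\mathcal I$ and $\chi$ gives $\E R(X)\ge1/2$.
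\end{proof}

\subsection{Proofs for the Applications}\label{app:apps}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Write $R=R(X)\in(0,1]$ and $\hat\pi_a=\E[\pi_a(\theta)\mid y_X]$, and put
\[
D=\frac1{|\cA|}\sum_a\E\big\|\sqrt{\pi_a(\theta)}-\sqrt{\hat\pi_a}\big\|^2 .
\]
The posterior mean minimizes squared error, so $R\le D$. Fact~\ref{fact:kl} gives $D\le\mathcal L(X)$.

Let $\theta'$ be drawn from the posterior, independently of $\theta$ given $y_X$. Squared Hellinger distance is convex in each argument, so $D\le\E\|F(\theta)-F(\theta')\|^2=2R$.

Now mix $\hat\pi_a$ with the uniform vector, giving weight $R$ to the latter, and call the result $\tilde\pi_a$. All its entries are at least $R/L$. By convexity, replacing $\hat\pi_a$ by $\tilde\pi_a$ raises $D$ to at most $D+2R\le4R$. The posterior mean minimizes the expected KL divergence, so the same replacement cannot decrease $\mathcal L(X)$. Fact~\ref{fact:kl} then gives $\mathcal L(X)\le4R(2+\log(L/R))$.
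\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
If $\pi$ is the posterior law of $x^\star$, then $\tr\Var(Z\mid y_X)=1-\|\pi\|^2$. Moreover,
\[
1-\max_j\pi_j\le1-\|\pi\|^2\le2\big(1-\max_j\pi_j\big).
\]
Hence $\mathrm{err}(X)\le\eta^2+R(X)\le2\,\mathrm{err}(X)$ for every design, and the claim follows from~\eqref{eq:main2}.
\end{proof}

\end{document}
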